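\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{coroll}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fT}{\mathfrak{T}_{\mathcal{A}}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Sharp Consistency Rate for the Stochastic Fej\'er-Monotone Hybrid Steepest Descent Method}
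\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic Fej\'er-monotone hybrid steepest descent method (S-FM-HSDM) minimizes a convex loss over the fixed-point set of an affine mapping $T=Q+\pi$, of which it sees only estimates $T_n=Q_n+\pi_n$. This paper determines how fast the estimates must converge for the method to succeed on every convex loss. Suppose that the dimension is $D$, that the primal-dual solutions form a nonempty bounded set, and that each $T_n$ moves points only normally to the constraint. Then $\pi_n$ may converge at any rate, while the critical rate for $Q_n$ is $\sqrt{\log n/(Dn)}$. Below a small multiple of this rate, the method always succeeds. At a large multiple, and for every $D\geq8$, it can diverge faster than any power of $n$, even if every $T_n$ encodes the constraint exactly. Since the threshold lies above the law of the iterated logarithm, the hierarchical recursive least squares is shown to work with singular correlation matrices and any norm as regularizer. The proof also settles a question about the proximal point algorithm with a fixed parameter: in every finite dimension of at least three, nonincreasing relative-error tolerances guarantee convergence for all solvable problems if and only if they are $O(n^{-1/2})$.
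\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Let $\cX$ be a real Hilbert space of finite dimension $D$, and consider
\begin{equation}
\min\nolimits_{x\in\cA}\ f(x)+g(x)\,, \tag{P}\label{P}
\end{equation}
where $f$ is convex and smooth, $g$ is convex, and $\cA\subset\cX$ is affine. The constraint is described as $\cA=\Fix T$, for a member $T$ of the family~\cite{FMHSDM}
\[
\fT:=\{T=Q+\pi \mid \Fix T=\cA;\ Q\text{ is self-adjoint};\ 0\preceq Q\preceq\Id;\ \pi\in\cX\}\,.
\]
The stochastic Fej\'er-monotone hybrid steepest descent method (S-FM-HSDM) of Slavakis~\cite{SFMHSDM} addresses \eqref{P} when only estimates $T_n=Q_n+\pi_n$ of $T$ are available. With $T_n^{(\alpha)}:=\alpha T_n+(1-\alpha)\Id$, it sets $x_{1/2}:=T_0^{(\alpha)}x_0-\lambda\nabla f(x_0)$ and iterates
\begin{equation}\label{algo}
\begin{aligned}
x_{n+1/2}&:=x_{n-1/2}-[T_{n-1}^{(\alpha)}x_{n-1}-\lambda\nabla f(x_{n-1})]+[T_nx_n-\lambda\nabla f(x_n)]\,, && n\geq1\,,\\
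x_{n+1}&:=\prox_{\lambda g}(x_{n+1/2})\,, && n\geq0\,.
\end{aligned}
\end{equation}
Study~\cite{SFMHSDM} also allows noisy losses. They are taken to be exact here, so as to isolate the effect of $(T_n)_n$.

No rate is attached to the consistency hypothesis $T_n\to T$ in~\cite[Assumption~1]{SFMHSDM}. The accuracy of the estimates enters instead through a summability hypothesis on terms that involve the iterates themselves~\cite[Assumption~6]{SFMHSDM}. This leaves the following question: \emph{How fast must $T_n$ approach $T$ for \eqref{algo} to solve \eqref{P}, whatever the convex loss?} Because $\fT$ has many members, the question is meaningful even if $\Fix T_n=\cA$ for all $n$.

\subsection{Case study: Hierarchical least squares}\label{Sec:case}

Let $(\vect a_n,b_n)\in\R^D\times\R$ be square-integrable data whose moments $\vect R:=\mathbb E(\vect a_n\vect a_n^\intercal)$ and $\vect r:=\mathbb E(b_n\vect a_n)$ do not depend on $n$, and let $\vect R_n,\vect r_n$ be the corresponding running averages. The hierarchical least-squares task of~\cite{SFMHSDM} is
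\begin{equation}
\min\ g(\vect x)\quad\text{s.to}\quad \vect R\vect x=\vect r\,. \tag{HLS}\label{HLS}
\end{equation}
The two versions of the hierarchical recursive least squares, HRLSa and HRLSb, run \eqref{algo} with $f:=0$ and, respectively,
\begin{equation}\label{HRLS}
T_n\vect x:=\vect x-\frac{\vect R_n\vect x-\vect r_n}{\norm{\vect R_n}+\mu}\,,\qquad
T_n\vect x:=(\vect I+\mu\vect R_n)^{-1}(\vect x+\mu\vect r_n)\,,
\end{equation}
where $\mu>0$, and $\norm{\vect R_n}+\mu$ is the over-estimate of $\norm{\vect R_n}$ that HRLSa asks for. The guarantee in~\cite[Cor.~1]{SFMHSDM} needs the summability hypothesis mentioned above and a non-singular $\vect R$. In that case the feasible set is a single point and $g$ does not affect the solution. Standard perturbation theory does not cover the singular case, since sample averages have errors of order $n^{-1/2}$, which are not even square summable.

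\subsection{Prior art}

For $T_n=T$, recursion \eqref{algo} is the FM-HSDM of~\cite{FMHSDM}, which was motivated by PG-EXTRA~\cite{PGEXTRA}. Quasi-Fej\'er theory handles perturbations of such schemes under summability conditions on the errors or on the changes of the metric~\cite{CP,CV}. For smooth problems with sampled constraints, almost sure (a.s.) convergence of a primal-dual method is proved in~\cite{Liu}, using diminishing step sizes and conditionally unbiased observations. That a modulated coupling can destabilize primal-dual dynamics through parametric resonance is studied in~\cite{Baelde}. The modulation there is persistent, whereas here it vanishes.

The closest results concern the proximal point algorithm with errors that are small \emph{relative to the step}. Rockafellar~\cite{Rockafellar} introduced this criterion with summable tolerances. Solodov and Svaiter~\cite{SS} showed that a constant tolerance can cause divergence, and they restored convergence by adding a projection step. For the uncorrected algorithm, Han and He~\cite{HanHe} proved that square-summable tolerances suffice. This appears to be the weakest condition available without regularity assumptions on the operator. Non-summable \emph{absolute} errors are treated in~\cite{Zaslavski,Le}, where approximate solutions are obtained.

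\subsection{Contributions and structure of the manuscript}

Theorems~\ref{thm:main} and~\ref{thm:counter} locate the threshold for $\norm{Q_n-Q}$ at $\sqrt{\log n/(Dn)}$, up to a constant factor that depends on neither $n$ nor $D$. No independence, unbiasedness, error bound, or condition on the iterates is used. Corollary~\ref{cor:HRLS} covers \eqref{HLS} with singular $\vect R$. These results rest on Theorems~\ref{thm:abstract} and~\ref{thm:sharp}, which go beyond square summability for all averaged mappings in finite dimensions and identify the optimal rates.

Several tools are borrowed. Viewing a primal-dual method as an averaged mapping in a suitable metric is standard~\cite{HeYuan,Condat}, and the metric used here is that of~\cite{FMHSDM}. The counting argument combines the trace inequality behind the Welch bound~\cite{Welch} with a Schur test, in the manner of almost-orthogonality proofs~\cite[Ch.~VII]{Stein}. The divergent example prescribes a solution and then solves for a decaying resonant perturbation, a device that goes back to~\cite{vNW}. The main new ingredient is Lemma~\ref{lem:orth}, which shows that monotonicity forces oscillations at different time scales to be nearly orthogonal.

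Section~\ref{Sec:main} states the results on S-FM-HSDM, and Section~\ref{Sec:analysis} develops the analysis. All proofs are in the appendices.

\section{S-FM-HSDM and Its Tolerance to Estimation Errors}\label{Sec:main}

\subsection{Primal-dual form}

Let $\beta:=1-\alpha$ and $w_0:=0$. By induction, \eqref{algo} is equivalent to
\begin{equation}\label{pd}
\begin{gathered}
x_{n+1}=\prox_{\lambda g}\bigl(x_n-\alpha q_n-\lambda\nabla f(x_n)-w_n\bigr)\,,\qquad w_{n+1}=w_n+\beta q_{n+1}\,,
\end{gathered}
\end{equation}
with $q_n:=(\Id-T_n)x_n$. Define $M:=\Id-Q$ and $\cN:=\ran M$, which is the orthogonal complement of the direction space of $\cA$. Let $\sigma\in(0,1]$ be the smallest positive eigenvalue of $M$, with $\sigma:=1$ if $M=0$. The set of primal-dual solutions is
\[
\Upsilon:=\{(x,w)\in\cA\times\cN \mid -w/\lambda\in\nabla f(x)+\partial g(x)\}\,.
\]
If $(x,w)\in\Upsilon$, then $x$ solves \eqref{P}.

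\subsection{The losses and the mappings $(T_n)_n$}

\begin{assumption}\label{as:standing}\mbox{}
\begin{enumerate}
\item[(i)] $f$ is convex with an $L$-Lipschitz gradient, $L\geq0$. Function $g$ is proper, lower semicontinuous and convex. Moreover, $\alpha\in[1/2,1)$, $\lambda>0$ and $\lambda L<2\beta$.
\item[(ii)] $T\in\fT$ and $\Upsilon\neq\emptyset$.
\item[(iii)] $Q_n$ is self-adjoint and $\ran(\Id-T_n)\subset\cN$, $\forall n\geq1$.
\end{enumerate}
\end{assumption}

Part (i) allows the full parameter range of~\cite{SFMHSDM}. Part (iii) holds if $T_n\in\fT$, if $\cA$ is a singleton, and a.s.\ for the mappings \eqref{HRLS}. Without it, no non-summable rate is sufficient. Indeed, take $\cX=\cA=\R$, $f=0$, $g(x)=x^2/2$ and $T_nx=x-\varepsilon_n(x-1)$, where $\varepsilon_n\in[0,1]$ and $\sum_n\varepsilon_n=\infty$. If $x_n$ tended to the solution $0$, then $w_n\to-\infty$, although $w_n=x_n-\alpha q_n-(1+\lambda)x_{n+1}$ would be bounded.

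\subsection{Main theoretical properties}

The theorems are deterministic, so they apply to each realization of a stochastic oracle. Notation $t^+:=\max\{t,0\}$ is used.

\begin{thm}\label{thm:main}
There exists $c>0$, depending only on $\alpha$, $\lambda L$ and $\sigma$, with the following property. Let Assumption~\ref{as:standing} hold, let $\Upsilon$ be bounded, let $\pi_n\to\pi$, and suppose that
\begin{equation}\label{rate}
\sum_{n\geq1}\Bigl(\norm{Q_n-Q}^2-c\,\frac{\log n}{Dn}\Bigr)^+<\infty\,.
\end{equation}
Then, for any $x_0$, the sequence $(x_n)_n$ is bounded and all of its cluster points solve \eqref{P}.
\end{thm}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{thm}\label{thm:counter}
Let $D\geq8$, $\alpha\in[1/2,1)$, $\lambda>0$ and $f:=0$. There exist a subspace $\cA\subset\cX$, a convex $g:\cX\to\R$, a point $x_0$ and mappings $(T_n)_n\subset\fT$ such that (s.t.), for $T:=(\Id+P_\cA)/2$, the set $\Upsilon$ is a singleton and
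\[
\norm{Q_n-Q}^2\leq C\,\frac{\log n}{Dn}\,,\qquad
\dist(x_n,\cA)\geq\frac14\exp\Bigl(\frac{24}{D}\log^2n\Bigr)\,,\qquad\forall n\geq3\,.
\]
The constant $C$ depends only on $\alpha$.
\end{thm}
\begin{proof} See Appendix~\ref{app:counter}. \end{proof}

In Theorem~\ref{thm:counter}, $\pi_n=\pi=0$, $L=0$ and $\sigma=1/2$. Hence the constant $c$ of Theorem~\ref{thm:main} also depends only on $\alpha$ there, and the two rates match. In particular, consistency of $(T_n)_n$ does not ensure stability, and~\cite[Assumption~6]{SFMHSDM} cannot simply be deleted.

If the constraint is encoded exactly, a slightly faster rate gives convergence of the whole sequence, whether or not $\Upsilon$ is bounded.

\begin{thm}\label{thm:exact}
Let Assumption~\ref{as:standing} hold and let $\cA\subset\Fix T_n$, $\forall n\geq1$. If $\sum_n(\norm{Q_n-Q}^2-\gamma/n)^+<\infty$ for some $\gamma>0$, then $(x_n)_n$ converges to a solution of \eqref{P}.
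\end{thm}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{coroll}\label{cor:HRLS}
In the setting of Section~\ref{Sec:case}, let $\vect R$ have any rank. Let $g:\R^D\to\R$ be convex and s.t.\ \eqref{HLS} has a nonempty bounded solution set; any norm qualifies. Suppose that a.s.\ $\vect r_n\to\vect r$ and $\norm{\vect R_n-\vect R}=o(\sqrt{\log n/n})$, as is the case for independent and identically distributed data with $\mathbb E\norm{\vect a_n}^4<\infty$. Then, for all $\alpha\in[1/2,1)$ and $\lambda>0$, the iterates of HRLSa and HRLSb are a.s.\ bounded, and all of their cluster points solve \eqref{HLS}.
\end{coroll}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\section{Performance Analysis}\label{Sec:analysis}

\subsection{Estimation errors are relative errors}

Fix $a\in\cA$, and equip $\cH:=\cX\times\cN$ with the Hilbert norm
\[
\norm{(x,w)}_\cH^2:=\ip{x}{(\Id-\alpha M)x}+\beta^{-1}\ip{w}{M^\dagger w}\,,
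\]
where $\dagger$ denotes the pseudoinverse. One exact step is the mapping $F(x,w):=(x^+,w^+)$, with
\[
x^+:=\prox_{\lambda g}\bigl(x-\alpha M(x-a)-\lambda\nabla f(x)-w\bigr)\,,\qquad w^+:=w+\beta M(x^+-a)\,.
\]
Recall that a mapping $B$ is $\kappa$-cocoercive if $\ip{Bz-Bz'}{z-z'}\geq\kappa\norm{Bz-Bz'}^2$ for all $z,z'$.

\begin{lemma}\label{lem:reduction}
Under Assumption~\ref{as:standing}, $\Fix F=\Upsilon$, and $B:=\Id-F$ is $\kappa$-cocoercive on $\cH$ with $\kappa:=1-\lambda L/(4\beta)>1/2$. Let $\delta_n:=(T-T_n)x_n$ and $z_n:=(x_n,w_n+\alpha\delta_n)$. Then, in $\cH$ and $\forall n\geq1$,
\begin{equation}\label{rec}
z_{n+1}=Fz_n+e_n\,,\qquad\norm{e_n}\leq\epsilon_n\norm{Bz_n}+\eta_n\,,
\end{equation}
where $e_n:=(0,\delta_{n+1}-\alpha\delta_n)$ and
\[
\epsilon_n:=\frac{\sqrt2}{\beta\sigma}\sum_{\nu=n}^{n+1}\norm{Q_\nu-Q}\,,\qquad
\eta_n:=\frac{1}{\sqrt{\beta\sigma}}\sum_{\nu=n}^{n+1}\norm{(T-T_\nu)a}\,.
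\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:reduction}. \end{proof}

In the rest of this section, $\cH$ is \emph{any} real Hilbert space of finite dimension $d$, and $F=\Id-B$ is any mapping s.t.\ $B$ is $\kappa$-cocoercive, $\kappa\in(1/2,1]$, and $S:=\Fix F\neq\emptyset$.

\begin{thm}\label{thm:abstract}
There exists $c_\kappa>0$, depending only on $\kappa$, s.t.\ every sequence that obeys \eqref{rec} has the following properties.
\begin{enumerate}
\item[(i)] If $S$ is bounded, $\eta_n\to0$, and
\begin{equation}\label{rate.abs}
\sum\nolimits_n\bigl(\epsilon_n^2-c_\kappa\log n/(dn)\bigr)^+<\infty\,,
\end{equation}
then $\dist(z_n,S)\to0$.
\item[(ii)] If $\eta_n=0$, $\forall n$, and $\sum_n(\epsilon_n^2-\gamma/n)^+<\infty$ for some $\gamma>0$, then $\sum_n\norm{e_n}<\infty$ and $(z_n)_n$ converges to a point of $S$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{app:abstract}. \end{proof}

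\begin{thm}\label{thm:sharp}
In each of the following cases, there exist a mapping $F$ as above, with $\kappa=1$, and an unbounded sequence that obeys \eqref{rec} with $\eta_n=0$.
\begin{enumerate}
\item[(i)] $d\geq12$ and $\epsilon_n^2=C\log(n+2)/(dn)$, for a suitable absolute constant $C$. Here $S$ can be taken to be a singleton.
\item[(ii)] $d\geq3$ and $(\epsilon_n)_n$ is any nonincreasing positive sequence with $\sup_nn\epsilon_n^2=\infty$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{app:sharp}. \end{proof}

The mappings $F$ with $\kappa=1$ are exactly the resolvents of maximally monotone operators~\cite{BC}. Moreover, the conditions $\norm{e_n}\leq\epsilon_n\norm{Bz_n}$ and $\norm{e_n}\leq\epsilon_n\norm{z_{n+1}-z_n}$ imply each other once $\epsilon_n<1$ is replaced by $\epsilon_n/(1-\epsilon_n)$. The latter is the relative criterion of~\cite{Rockafellar}. Thus, for $d\geq3$ and a fixed proximal parameter, nonincreasing tolerances make the proximal point algorithm converge on all solvable problems if and only if they are $O(n^{-1/2})$.

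\subsection{Why finite dimension helps}

An informal picture may guide the reader. An oscillation of frequency $\theta$ is damped at a rate of order $\theta^2$, and relative errors can amplify it at a rate of order $\epsilon_n\theta$. If $\epsilon_n^2=\gamma\log n/n$, a fixed frequency therefore gains a factor $n^{O(\gamma)}$ before damping prevails. Continued growth needs ever lower frequencies. Two frequencies can occupy the same directions only if their amplitudes differ by a power of $n$, and there are only $d$ directions. Growth can thus be sustained only if $\gamma d$ is large. The following lemmata give the rigorous version of the stability half of this picture.

Translate $\cH$ so that $0\in S$, and set $u_n:=Bz_n$ and $p_n:=\ip{u_n}{z_n}\geq0$. Split time into epochs $I_k:=\{n_k,\ldots,n_{k+1}-1\}$, $k\geq0$, of lengths $\ell_k$. Given $\varrho_0\geq1$, define
\[
\varrho_{k+1}:=\varrho_k+\sum_{n\in I_k}\epsilon_n\norm{u_n}\,,\qquad
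\Sigma_k:=\frac{1}{\varrho_k^2}\sum_{n\in I_k}u_nu_n^\intercal\,,\qquad t_k:=\sqrt{\tr\Sigma_k}\,,
\]
where matrices refer to an orthonormal basis of $\cH$. The next assumption only fixes the bookkeeping; it is verified in the proof of Theorem~\ref{thm:abstract}.

\begin{assumption}[Epochs]\label{as:epochs}
For every $k\geq0$:
\begin{enumerate}
\item[(i)] $2\leq\ell_k\leq\ell_{k+1}\leq3\ell_k$ and $\sum_{n\in I_k}\epsilon_n^2\leq2$.
\item[(ii)] $\norm{z_{n_k}}\leq\varrho_k$, and $\eta_n\leq\varrho_k/\ell_k$ for $n\in I_k$.
\end{enumerate}
\end{assumption}

Under this assumption, the Cauchy--Schwarz inequality gives
\begin{equation}\label{radius}
\varrho_k\leq\varrho_{k+1}\leq(1+2t_k)\varrho_k\,.
\end{equation}
In Lemmata~\ref{lem:epoch}--\ref{lem:growth} and their proofs, $C$ denotes constants that depend only on $\kappa$.

\begin{lemma}\label{lem:epoch}
Under Assumption~\ref{as:epochs}, $\forall k\geq1$,
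\begin{gather}
\max_{n\in I_k}\norm{z_n}\leq C\varrho_k\,,\quad\sum_{n\in I_k}p_n\leq C\varrho_k^2\,,\quad\sum_{n\in I_k}\norm{e_n}\leq C\varrho_k\,,\quad t_k\leq C\,,\label{first.order}\\
\max_{n\in I_k}\norm{u_n}\leq C\varrho_k/\sqrt{\ell_k}\,,\qquad\sum_{n\in I_k}\norm{u_{n+1}-u_n}\leq C\varrho_k\,.\label{second.order}
\end{gather}
\end{lemma}
\begin{proof} See Appendix~\ref{app:epoch}. \end{proof}

\begin{lemma}[Almost orthogonality]\label{lem:orth}
Let Assumption~\ref{as:epochs} hold. If $1\leq j\leq k$ and $\varrho_k\leq\varrho_j\sqrt{\ell_k}$, then
\[
\tr(\Sigma_j\Sigma_k)\leq C\Lambda_{jk}^{1/2}\,,\qquad\text{where}\quad\Lambda_{jk}:=\Lambda_{kj}:=\ell_j^{-1/2}+(\ell_j/\ell_k)^{1/2}\,.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:orth}. \end{proof}

\begin{lemma}\label{lem:growth}
There exists $c_\kappa>0$, depending only on $\kappa$, with the following property. If Assumption~\ref{as:epochs} holds for the epochs
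\begin{equation}\label{log.epochs}
\ell_k:=\lfloor n_k/(\gamma\log n_k)\rfloor\,,\qquad\gamma:=c_\kappa/d\,,
\end{equation}
then $\varrho_k=O(n_k^{1/4})$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:growth}. \end{proof}

\section{Conclusions}

For bounded primal-dual solution sets, the critical accuracy of the constraint mappings of S-FM-HSDM was shown to be $\sqrt{\log n/(Dn)}$. Estimates that obey the law of the iterated logarithm are on the safe side, which yields a guarantee for HRLS with singular correlation matrices. Some points remain open. The constants of Theorems~\ref{thm:main} and~\ref{thm:counter} were not optimized, and no divergent example was given for $D<8$. The rate $O(n^{-1/2})$ of Theorem~\ref{thm:exact} was proved optimal for the general recursion \eqref{rec}, but not for S-FM-HSDM itself. Finally, the thresholds concern guarantees based on the size of the errors alone, and estimators with more structure may tolerate slower rates.

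\appendices

\section{Mathematical Preliminaries}

Standard facts on proximal mappings, subdifferentials and monotone operators are taken from~\cite{BC}. They include the Baillon--Haddad theorem: an $L$-Lipschitz gradient of a convex function is $(1/L)$-cocoercive. The orthogonal projection onto a subspace $\mathcal V$ is denoted by $P_{\mathcal V}$.

If $B$ is $\kappa$-cocoercive, $B0=0$ and $\tau:=2-1/\kappa\in(0,1]$, then $\forall z$,
\begin{equation}\label{basic}
\norm{Bz}^2\leq2\ip{Bz}{z}\,,\qquad\norm{Bz}\leq2\norm z\,,\qquad\norm{Fz}^2\leq\norm z^2-\tau\ip{Bz}{z}\,.
\end{equation}
The same expansion, applied to differences, shows that $F$ is nonexpansive.

Gr\"onwall's inequality is used in the following form. If nonnegative numbers satisfy $y_{n+1}+s_n\leq(1+\mu_n)y_n+\nu_n$ for $n'\leq n<n''$, then $y_{n''}+\sum s_n\leq(y_{n'}+\sum\nu_n)\exp(\sum\mu_n)$, with sums over that range. Finally, positive semidefinite $d\times d$ matrices satisfy
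\begin{equation}\label{trace}
(\tr\Sigma)^2\leq d\tr(\Sigma^2)\,,\qquad0\leq\tr(\Sigma\Sigma')\leq\tr\Sigma\,\tr\Sigma'\,.
\end{equation}

\section{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

Equality $F(x,w)=(x,w)$ means that $M(x-a)=0$ and $-w-\lambda\nabla f(x)\in\lambda\partial g(x)$. Hence $\Fix F=\Upsilon$.

Take two points of $\cH$. Let $\tilde z=(\tilde x,\tilde w)$ be their difference, $\tilde z^+=(\tilde x^+,\tilde w^+)$ the difference of their images under $F$, and $v$ the difference of the two gradients of $f$. Put $\tilde u:=\tilde z-\tilde z^+=(\tilde x-\tilde x^+,-\beta M\tilde x^+)$. The monotonicity of $\partial g$ and $\tilde w=\tilde w^+-\beta M\tilde x^+$ yield
\begin{align*}
0&\leq\ip{\tilde x^+}{(\Id-\alpha M)\tilde x-\lambda v-\tilde w-\tilde x^+}\\
&=\ip{\tilde z^+}{\tilde u}_\cH-(\alpha-\beta)\ip{\tilde x^+}{M\tilde x^+}-\lambda\ip{\tilde x^+}{v}\,.
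\end{align*}
If $L>0$, then the Baillon--Haddad theorem and $\Id-\alpha M\succeq\beta\Id$ give
\[
\ip{\tilde x^+}{v}\geq\tfrac1L\norm v^2-\norm{\tilde x-\tilde x^+}\norm v\geq-\tfrac L4\norm{\tilde x-\tilde x^+}^2\geq-\tfrac{L}{4\beta}\norm{\tilde u}_\cH^2\,.
\]
If $L=0$, then $v=0$. Since $\alpha\geq\beta$, in both cases $\ip{\tilde z}{\tilde u}_\cH=\norm{\tilde u}_\cH^2+\ip{\tilde z^+}{\tilde u}_\cH\geq\kappa\norm{\tilde u}_\cH^2$.

By Assumption~\ref{as:standing}(iii), $w_n,\delta_n\in\cN$ for $n\geq1$, so $z_n\in\cH$. Since $q_n=M(x_n-a)+\delta_n$, recursion \eqref{pd} is equivalent to
\begin{equation}\label{forced}
z_{n+1}=Fz_n+(0,\delta_{n+1}-\alpha\delta_n)\,.
\end{equation}
In particular, $Bz_n=(x_n-x_{n+1},-\beta M(x_{n+1}-a))$, and
\[
\norm{Bz_n}_\cH^2\geq\beta\sigma\bigl[\norm{x_n-x_{n+1}}^2+\dist^2(x_{n+1},\cA)\bigr]\,.
\]
Thus, $\dist(x_\nu,\cA)\leq\sqrt{2/(\beta\sigma)}\,\norm{Bz_n}_\cH$ for $\nu\in\{n,n+1\}$. The mapping $Q-Q_\nu$ is self-adjoint with range in $\cN$, so it vanishes on $\cN^\perp$. Therefore,
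\[
\norm{\delta_\nu}\leq\norm{Q_\nu-Q}\dist(x_\nu,\cA)+\norm{(T-T_\nu)a}\,.
\]
Together with $\norm{e_n}_\cH\leq(\beta\sigma)^{-1/2}(\norm{\delta_n}+\norm{\delta_{n+1}})$, this proves \eqref{rec}.

\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}

Let $k\geq0$ and $n\in I_k$. By \eqref{basic}, $\norm{z_{n+1}}^2\leq\norm{z_n}^2-\tau p_n+2\norm{z_n}\norm{e_n}+\norm{e_n}^2$. Moreover,
\begin{gather*}
2\epsilon_n\norm{u_n}\norm{z_n}\leq\tfrac\tau2p_n+\tfrac4\tau\epsilon_n^2\norm{z_n}^2\,,\qquad
2\eta_n\norm{z_n}\leq(\norm{z_n}^2+\varrho_k^2)/\ell_k\,,\\
\norm{e_n}^2\leq8\epsilon_n^2\norm{z_n}^2+\varrho_k^2/\ell_k\,.
\end{gather*}
Consequently,
\[
\norm{z_{n+1}}^2+\tfrac\tau2p_n\leq(1+C\epsilon_n^2+1/\ell_k)\norm{z_n}^2+2\varrho_k^2/\ell_k\,.
\]
Gr\"onwall's inequality gives the first two bounds in \eqref{first.order}. The other two follow from $\norm{u_n}^2\leq2p_n$ and the Cauchy--Schwarz inequality. Notice that \eqref{first.order} holds for $k=0$ as well.

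Let $\Delta_n:=u_{n+1}-u_n$. Cocoercivity gives $\kappa\norm{\Delta_n}^2\leq\ip{\Delta_n}{e_n-u_n}$, whence
\[
\norm{u_{n+1}}^2\leq\norm{u_n}^2-(2\kappa-1)\norm{\Delta_n}^2+2\norm{\Delta_n}\norm{e_n}\,.
\]
By Young's inequality,
\[
\norm{u_{n+1}}^2+(\kappa-\tfrac12)\norm{\Delta_n}^2\leq(1+C\epsilon_n^2)\norm{u_n}^2+C\eta_n^2\,.
\]
Let $k\geq1$. Since $t_{k-1}\leq C$, some $n'\in I_{k-1}$ satisfies $\norm{u_{n'}}^2\leq C\varrho_{k-1}^2/\ell_{k-1}\leq C\varrho_k^2/\ell_k$. Also, $\sum_{n\in I_{k-1}\cup I_k}\eta_n^2\leq4\varrho_k^2/\ell_k$. Gr\"onwall's inequality, started at $n'$, bounds both $\max_{n\in I_k}\norm{u_n}^2$ and $\sum_{n\in I_k}\norm{\Delta_n}^2$ by $C\varrho_k^2/\ell_k$. The Cauchy--Schwarz inequality completes the proof of \eqref{second.order}.

\section{Proof of Lemma~\ref{lem:orth}}\label{app:orth}

The first step shows that the velocities of epoch $j$ are almost orthogonal to the positions of epoch $k$. For any $n,m$, the inequality $\ip{u_n-u_m}{z_n-z_m}\geq0$ gives the one-sided bound
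\[
\ip{u_n}{z_m}\leq p_n+p_m+\norm{u_m}\norm{z_n}\,.
\]
On the other hand, $\sum_{n\in I_j}u_n=z_{n_j}-z_{n_{j+1}}+\sum_{n\in I_j}e_n$ has norm at most $C\varrho_j$, by \eqref{radius} and \eqref{first.order}. The identity $|t|=2t^+-t$ therefore yields
\[
\sum_{n\in I_j}|\ip{u_n}{z_m}|\leq C\bigl(\varrho_j^2+\ell_jp_m+\ell_j\varrho_j\norm{u_m}+\varrho_j\norm{z_m}\bigr)\,.
\]
Sum over $m\in I':=I_k\cup I_{k+1}$ and apply Lemma~\ref{lem:epoch} to both epochs, recalling that $\varrho_{k+1}\leq C\varrho_k$. Since $\varrho_j\leq\varrho_k\leq\varrho_j\sqrt{\ell_k}$,
\begin{align}
\sum_{m\in I'}\sum_{n\in I_j}|\ip{u_n}{z_m}|
&\leq C\bigl(\ell_k\varrho_j^2+\ell_j\varrho_k^2+\ell_j\sqrt{\ell_k}\,\varrho_j\varrho_k+\ell_k\varrho_j\varrho_k\bigr)\notag\\
&\leq C\varrho_j\varrho_k\sqrt{\ell_j}\,\ell_k\Lambda_{jk}\,.\label{vel.pos}
\end{align}

The second step recovers the velocities of epoch $k$ from its positions. For an integer $1\leq h\leq\ell_k$ and $m\in I_k$,
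\[
u_m=\frac{z_m-z_{m+h}}{h}+\xi_m\,,\qquad\xi_m:=\frac1h\sum_{i=0}^{h-1}(u_m-u_{m+i}+e_{m+i})\,.
\]
Here $m+h\in I'$. By Lemma~\ref{lem:epoch},
\[
\sum_{m\in I_k}\norm{\xi_m}\leq h\sum_{n\in I'}\norm{u_{n+1}-u_n}+\sum_{n\in I'}\norm{e_n}\leq Ch\varrho_k\,,\qquad\sum_{n\in I_j}\norm{u_n}\leq C\varrho_j\sqrt{\ell_j}\,.
\]
Combining these bounds with \eqref{vel.pos} gives
\[
\sum_{m\in I_k}\sum_{n\in I_j}|\ip{u_n}{u_m}|\leq C\varrho_j\varrho_k\sqrt{\ell_j}\,\Bigl(\frac{\ell_k\Lambda_{jk}}{h}+h\Bigr)\,.
\]
Choose $h:=\lceil\sqrt{\ell_k\Lambda_{jk}}\rceil$, which is allowed because $1\leq\ell_k\Lambda_{jk}\leq2\ell_k\leq\ell_k^2$. The right-hand side is then at most $C\varrho_j\varrho_k\sqrt{\ell_j\ell_k\Lambda_{jk}}$. By \eqref{second.order}, each term on the left is at most $C\varrho_j\varrho_k/\sqrt{\ell_j\ell_k}$. Hence,
\[
\tr(\Sigma_j\Sigma_k)=\frac{1}{\varrho_j^2\varrho_k^2}\sum_{m\in I_k}\sum_{n\in I_j}\ip{u_n}{u_m}^2\leq C\Lambda_{jk}^{1/2}\,.
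\]

\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

\emph{Counting directions.} Let $\cK$ be a finite set of positive indices s.t.\ Lemma~\ref{lem:orth} applies to all of its pairs. Interpolating between that lemma and $\tr(\Sigma_j\Sigma_k)\leq t_j^2t_k^2$ gives $\tr(\Sigma_j\Sigma_k)\leq C(t_jt_k)^{3/2}\Lambda_{jk}^{1/8}$. Apply \eqref{trace} to $\sum_{k\in\cK}\Sigma_k/t_k$, omitting terms with $t_k=0$:
\[
\Bigl(\sum_{k\in\cK}t_k\Bigr)^2\leq Cd\sum_{j,k\in\cK}\sqrt{t_jt_k}\,\Lambda_{jk}^{1/8}\leq Cd\sum_{j\in\cK}t_j\sum_{k\in\cK}\Lambda_{jk}^{1/8}\,.
\]
Thus,
\begin{equation}\label{count}
\sum_{k\in\cK}t_k\leq Cd\,\max_{j\in\cK}\sum_{k\in\cK}\Lambda_{jk}^{1/8}\,.
\end{equation}

\emph{Growth between times $N$ and $N^2$.} Fix a large index $k'$, and set $N:=n_{k'}$ and $\Gamma:=\gamma\log N\geq1$. Let $k''$ be the first index with $n_{k''}\geq N^2$, so that $n_{k''}\leq2N^2$. For $k'\leq k<k''$, \eqref{log.epochs} gives $n_k/(4\Gamma)\leq\ell_k\leq n_k/\Gamma$, and hence $n_{k+1}/n_k\geq e^{1/(8\Gamma)}$. It follows that $k''-k'\leq1+8\Gamma\log N$, and that $\ell_j/\ell_k\leq4e^{-(k-j)/(8\Gamma)}$ for $k'\leq j\leq k<k''$. Therefore, for all sufficiently large $N$ and $k'\leq j<k''$,
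\begin{equation}\label{rowsum}
\sum_{k=k'}^{k''-1}\Lambda_{jk}^{1/8}\leq(k''-k')\,\ell_{k'}^{-1/16}+C\sum_{i\geq0}e^{-i/(128\Gamma)}\leq C\Gamma\,.
\end{equation}
How large $N$ must be depends on $\gamma$, but $C$ does not. Take $N$ so large that also $N^{1/8}\leq\sqrt{\ell_{k'}}$.

Suppose that $\varrho_i\leq N^{1/8}\varrho_{k'}$ for some $k'\leq i<k''$, as is true for $i=k'$. Then Lemma~\ref{lem:orth} applies to all pairs in $\{k',\ldots,i\}$. By \eqref{radius}, \eqref{count} and \eqref{rowsum},
\[
\log\frac{\varrho_{i+1}}{\varrho_{k'}}\leq2\sum_{k=k'}^it_k\leq C_0\,d\gamma\log N\,,
\]
where $C_0$ depends only on $\kappa$. Define $c_\kappa:=1/(8C_0)$. Then $\varrho_{i+1}\leq N^{1/8}\varrho_{k'}$. By induction, $\varrho_{k''}/\varrho_{k'}\leq N^{1/8}\leq(n_{k''}/n_{k'})^{1/8}$.

\emph{Iteration.} Repeating the passage from $k'$ to $k''$ produces indices $k_1<k_2<\cdots$ with $\varrho_{k_i}=O(n_{k_i}^{1/8})$ and $n_{k_{i+1}}\leq2n_{k_i}^2$. For $k_i\leq k\leq k_{i+1}$, it follows that $\varrho_k\leq\varrho_{k_{i+1}}=O(n_k^{1/4})$.

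\section{Proof of Theorem~\ref{thm:abstract}}\label{app:abstract}

Take $c_\kappa$ from Lemma~\ref{lem:growth}. Under \eqref{rate.abs}, the epochs \eqref{log.epochs} satisfy Assumption~\ref{as:epochs}(i) whenever $n_0$ is large. Indeed, $n_{k+1}\leq2n_k$, and $\log n/n$ is decreasing, so $\sum_{n\in I_k}\gamma\log n/n\leq1$. The tail of the series \eqref{rate.abs} contributes at most $1$.

\emph{(i)} Suppose first that $\norm{z_n}\to\infty$. Choose $R$ s.t.\ $S$ lies in the open ball of radius $R$ around $0$. By cocoercivity and compactness, $\nu_0:=\min_{\norm z=R}\ip{Bz}{z}/R>0$. Since $t\mapsto\ip{B(tz)}{z}$ is nondecreasing, $\ip{Bz}{z}\geq\nu_0\norm z$ whenever $\norm z\geq R$. For such $z$, \eqref{basic} gives $\norm{Fz}\leq\norm z-2\nu$, with $\nu:=\tau\nu_0/4$. Choose $n_0$ so large that also $\norm{z_n}\geq R$ and $\eta_n\leq\nu$, $\forall n\geq n_0$. Then
\[
\norm{z_{n+1}}+\nu\leq\norm{z_n}+\epsilon_n\norm{u_n}\,,\qquad\forall n\geq n_0\,.
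\]
With $\varrho_0:=1+\norm{z_{n_0}}+\nu n_0$, summation yields $\norm{z_{n_k}}+\nu n_k\leq\varrho_k$. Because $\ell_k\leq n_k$, Assumption~\ref{as:epochs}(ii) holds. Lemma~\ref{lem:growth} now gives $\nu n_k\leq\varrho_k=O(n_k^{1/4})$, a contradiction.

Hence, with $\psi:=\dist(\cdot,S)$, there is a finite $R'>\liminf_n\psi(z_n)$. Fix $\varepsilon\in(0,R'/2)$. Inequality \eqref{basic}, centered at the point of $S$ nearest to $z$, shows that $\psi(Fz)<\psi(z)$ for $z\notin S$. By compactness, there is $\nu'\in(0,\varepsilon)$ s.t.\ $\psi(Fz)\leq\psi(z)-2\nu'$ on $\{\varepsilon\leq\psi\leq R'\}$. Since $\epsilon_n,\eta_n\to0$, for large $n$ the bound $\psi(z_n)\leq R'$ implies $\norm{e_n}\leq\nu'$, and thus
\[
\psi(z_{n+1})\leq\max\{\psi(z_n)-\nu',\,2\varepsilon\}\,.
\]
Therefore $\limsup_n\psi(z_n)\leq2\varepsilon$, and $\varepsilon$ was arbitrary.

\emph{(ii)} Assume without loss of generality that $\gamma\geq1$. Here $\norm{z_{n+1}}\leq\norm{z_n}+\epsilon_n\norm{u_n}$, so Assumption~\ref{as:epochs}(ii) holds for any epochs, with $\varrho_0:=1+\norm{z_{n_0}}$. The hypothesis implies \eqref{rate.abs}. Lemma~\ref{lem:growth} thus yields $\sum_{m\leq n}\epsilon_m\norm{u_m}=O(n^{1/4})$.

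Switch now to the longer epochs $\ell_k:=\lfloor n_k/\gamma\rfloor$, with $\gamma$ as in the hypothesis and $n_0$ large. They satisfy Assumption~\ref{as:epochs} and grow geometrically. By the previous bound, $\varrho_k\leq\sqrt{\ell_k}$ for all $k$ beyond some $k_0$. Since $\varrho_j\geq1$, Lemma~\ref{lem:orth} provides $A>0$ and $\vartheta\in(0,1)$ s.t.
\[
\tr(\Sigma_j\Sigma_k)\leq A(\vartheta^j+\vartheta^{k-j})\,,\qquad k_0\leq j\leq k\,.
\]
Given $t\in(0,1/2]$, choose an integer $P\geq k_0$, with $P=O(\log(1/t))$, s.t.\ $2A\vartheta^P\leq t^4/(2d)$. Consider $s$ distinct indices $k\geq P$ that are congruent modulo $P$ and have $t_k\geq t$. Applying \eqref{trace} to the sum of their matrices $\Sigma_k/t_k^2$ gives $s^2\leq d\,[s+s^2/(2d)]$, that is, $s\leq2d$. Consequently,
\[
\#\{k\mid t_k\geq t\}\leq(2d+1)P=O(\log(1/t))\,.
\]
Summing over $t=2^{-i}$ shows that $\sum_kt_k<\infty$. By \eqref{radius}, $(\varrho_k)_k$ is bounded, so $\sum_n\norm{e_n}<\infty$. Hence $(\norm{z_n-z})_n$ converges for every $z\in S$. By \eqref{second.order}, $u_n\to0$, so $(z_n)_n$ has a cluster point in $S$. It therefore converges to that point.

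\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:exact} and of Corollary~\ref{cor:HRLS}}\label{app:main}

In Lemma~\ref{lem:reduction}, $d\leq2D$ and $\epsilon_n^2\leq4(\beta\sigma)^{-2}(\norm{Q_n-Q}^2+\norm{Q_{n+1}-Q}^2)$. With $c:=c_\kappa\beta^2\sigma^2/16$, condition \eqref{rate} therefore implies \eqref{rate.abs}. It also implies $Q_n\to Q$, so $\eta_n\to0$. Theorem~\ref{thm:abstract}(i) gives $\dist(z_n,\Upsilon)\to0$, which proves Theorem~\ref{thm:main}. Under the hypotheses of Theorem~\ref{thm:exact}, $\eta_n=0$ and Theorem~\ref{thm:abstract}(ii) applies.

For the corollary, notice that $\mathbb E(\vect v^\intercal\vect a_n)^2=0$ for every $\vect v\in\ker\vect R$. Thus $\vect a_n\in\ran\vect R$ a.s. It follows that $\vect r\in\ran\vect R$, and that a.s.\ $\vect r_n\in\ran\vect R$ and $\ran\vect R_n\subset\ran\vect R$. Define $T$ by \eqref{HRLS} with $(\vect R,\vect r)$ in place of $(\vect R_n,\vect r_n)$. Then $T\in\fT$ and $\cN=\ran\vect R$. In both versions, $(\Id-T_n)\vect x$ is the image of $\vect R_n\vect x-\vect r_n\in\cN$ under a matrix that leaves $\cN$ invariant, so Assumption~\ref{as:standing}(iii) holds. Furthermore, $\pi_n\to\pi$ and $\norm{Q_n-Q}=O(\norm{\vect R_n-\vect R})$, which gives \eqref{rate}. Since $g$ is finite, the subdifferential sum rule holds and $\partial g$ is bounded on bounded sets. Hence $\Upsilon$ is nonempty and bounded, and Theorem~\ref{thm:main} applies.

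For independent and identically distributed data, $\vect r_n\to\vect r$ by the strong law of large numbers. The entries of $\vect a_n\vect a_n^\intercal$ have finite variance, so $\norm{\vect R_n-\vect R}=O(\sqrt{\log\log n/n})$ a.s.\ by the law of the iterated logarithm~\cite{HW}.

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

Let $m:=\lfloor D/4\rfloor\geq2$ and $\gamma:=6/m\in[24/D,36/D]$. Identify $\cX$ with the real space $(\C^2)^m\times\R^{D-4m}$, and write the $i$th block of $x$ as $x^{(i)}=(s^{(i)},y^{(i)})$, $0\leq i<m$. Let $\cA:=\{x\mid y^{(i)}=0,\ \forall i\}$ and $a:=0$, so that $M=P_\cN/2$. Define
\begin{gather*}
E(t):=\exp(\gamma\log^2t)\,,\qquad J_k:=[2^{k-1/4},2^{k+5/4}]\,,\\
\theta_k:=\sqrt{\gamma\,2^{-k}\log2^k}\,,\qquad W_k:=2^kE(2^{k+5/4})\,.
\end{gather*}
Notice that $W_{k+1}\geq2W_k\geq2$ for $k\geq0$. Each $k\geq k_0$ is assigned to block $k\bmod m$, where $k_0\geq m$ is sufficiently large in terms of $\alpha$ and $D$. Windows $J_k$ of the same block are disjoint, and each $n$ lies in at most two windows. Constants $C$ depend only on $\alpha$, while $O(\cdot)$ and $o(\cdot)$ may also depend on $D$.

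\emph{Step 1: The loss.} Let $\mathcal L_k:=\C\cdot(\sqrt{1-\theta_k^2},\theta_k)\subset\C^2$, and
\[
G_i(\xi):=\sqrt{1+\norm\xi^2}+\sum_{k\geq k_0,\ k\equiv i\ (\mathrm{mod}\ m)}W_k\bigl(\dist(\xi,\mathcal L_k)-W_{k-m}\bigr)^+\,.
\]
The sum is locally finite. Let $G(x)$ be $\sum_iG_i(x^{(i)})$ plus the squared norm of the last $D-4m$ coordinates. Then $G$ is finite and convex, it is smooth near $0$, and $0$ is its unique minimizer. The following holds for $k\equiv i$:
\begin{equation}\label{prox.line}
\norm\xi\leq W_k/2\quad\Longrightarrow\quad\norm{\prox_{G_i}\xi-P_{\mathcal L_k}\xi}\leq4W_{k-m}\,.
\end{equation}
To see this, let $\xi':=\prox_{G_i}\xi$. Since $\prox_{G_i}0=0$, both $\norm{\xi'}$ and $\norm{\xi-\xi'}$ are at most $W_k/2$. In particular, the terms of $G_i$ with index larger than $k$ vanish near $\xi'$. Thus $\xi-\xi'=v+v'$, where $v\in\mathcal L_k^\perp$ is a subgradient of the $k$th term and $\norm{v'}\leq1+\sum_{0\leq j\leq k-m}W_j\leq3W_{k-m}$. If $\dist(\xi',\mathcal L_k)>W_{k-m}$, then $\norm v=W_k$. This is impossible, because $W_k>6W_{k-m}$ for large $k$. Hence $\dist(\xi',\mathcal L_k)\leq W_{k-m}$. Together with $\norm{P_{\mathcal L_k}(\xi-\xi')}\leq3W_{k-m}$, this proves \eqref{prox.line}.

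\emph{Step 2: One oscillation.} Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $[0.9,2.2]$. Fix $k\geq k_0$, write $\theta:=\theta_k$, and define $\omega\in(0,\theta]$ by $2\cos\omega=2-\beta\theta^2/2$. Let $A(t):=E(t)\chi(2^{-k}t)$, extended by zero. On $J_k$, $E'/E=2\gamma\log t/t\leq C\theta^2$ and $2^{-k}\leq\theta^2$. Therefore,
\begin{equation}\label{envelope}
|A'|\leq C\theta^2E\,,\qquad|A''|\leq C\theta^4E\,.
\end{equation}
Define the complex sequences
\begin{gather*}
U_n:=\theta^{-2}A(n)e^{\iu\omega n}\,,\qquad\hat w_n:=U_{n-1}-U_n\,,\qquad\hat q_n:=(\hat w_n-\hat w_{n-1})/\beta\,,\\
\zeta_n:=\theta\bigl(U_{n-1}-\tfrac\alpha\beta\hat w_{n-1}\bigr)\,,\qquad\delta_n:=\hat q_n-\tfrac12\theta\zeta_n\,,
\end{gather*}
and $\hat x_n:=\zeta_n(\sqrt{1-\theta^2},\theta)\in\mathcal L_k$. They all vanish for $n\notin J_k$. Regard $\hat w_n,\hat q_n,\delta_n$ as vectors along the $y$-coordinate of $\C^2$. Since $\zeta_{n+1}-\zeta_n=-\theta(\alpha\hat q_n+\hat w_n)$,
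\begin{equation}\label{model}
\hat x_{n+1}=P_{\mathcal L_k}(\hat x_n-\alpha\hat q_n-\hat w_n)\,,\qquad\hat w_{n+1}=\hat w_n+\beta\hat q_{n+1}\,,\qquad\hat q_n=M\hat x_n+\delta_n\,.
\end{equation}
By \eqref{envelope}, the norms of $\hat w_n$, $\hat q_n$ and $\hat x_n$ are at most $CE(n)/\theta$. As $1/\theta\leq2^{k/2}$, the argument of $P_{\mathcal L_k}$ in \eqref{model} has norm at most $W_k/2$. The choice of $\omega$ gives
\[
\delta_n=-\tfrac1\beta\bigl(U_n-2U_{n-1}\cos\omega+U_{n-2}\bigr)+\tfrac{\alpha}{2\beta}\theta^2\hat w_{n-1}\,.
\]
The expression in parentheses has modulus
\[
\theta^{-2}\bigl|[A(n)-A(n-1)]e^{\iu\omega}-[A(n-1)-A(n-2)]e^{-\iu\omega}\bigr|\leq C\theta^{-2}(\theta^4+\omega\theta^2)E(n)\,.
\]
Hence $|\delta_n|\leq C\theta E(n)$. Moreover, for $2^k<n\leq2^{k+1}$, the $y$-coordinate of $\hat x_n$ satisfies $|\theta\zeta_n|\geq E(n-1)-C\theta E(n)\geq E(n)/2$.

\emph{Step 3: Superposition.} Place the $k$th oscillation in block $k\bmod m$, and sum over $k\geq k_0$. Keep the symbols $\hat x_n,\hat w_n,\delta_n$ for the resulting vectors of $\cX$. For all large $n$,
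\begin{equation}\label{sizes}
\dist(\hat x_n,\cA)\geq E(n)/2\,,\qquad\norm{\delta_n}\leq C\sqrt{\gamma\log n/n}\;E(n)\,.
\end{equation}
Let $F$ be the mapping of Lemma~\ref{lem:reduction} for the loss $G/\lambda$. By \eqref{prox.line} and \eqref{model}, the sequence $\hat z_n:=(\hat x_n,\hat w_n+\alpha\delta_n)$ satisfies \eqref{forced} up to a defect of norm at most $C\sum_{k:\,n\in J_k}W_{k-m}$. A block with no active window stays at $0$ and contributes no defect. Since $m-3/2\geq m/4$, for $n\in J_k$,
\[
W_{k-m}\leq n\,E(2^{-m/4}n)=O\bigl(n^{1-3\log2}E(n)\bigr)\,.
\]
The middle expression is increasing in $n$, and $3\log2>2$. The defects up to time $n$ therefore sum to $o(E(n))$.

Now let $z_n=:(x_n,w_n+\alpha\delta_n)$ solve \eqref{forced} exactly, with the same $(\delta_n)_n$ and $z_0:=\hat z_0=0$. Since $F$ is nonexpansive, $\norm{z_n-\hat z_n}_\cH=o(E(n))$. By \eqref{sizes}, there is $n_1\geq3$ s.t., $\forall n\geq n_1$,
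\[
\dist(x_n,\cA)\geq\frac{E(n)}{4}\,,\qquad\frac{\norm{\delta_n}}{\norm{P_\cN x_n}}\leq C\sqrt{\frac{\gamma\log n}{n}}\leq\frac14\,.
\]

\emph{Step 4: The mappings.} Any two unit vectors of $\cN$ are exchanged by a self-adjoint isometry of $\cN$. Hence, for $n\geq n_1$, there is a self-adjoint $H_n$ that vanishes on $\cA$, with $H_nx_n=\delta_n$ and $\norm{H_n}=\norm{\delta_n}/\norm{P_\cN x_n}$. Put $T_n:=T-H_n$. This linear mapping is the identity on $\cA$ and has its spectrum on $\cN$ in $[1/4,3/4]$, so $T_n\in\fT$. Since $(T-T_n)x_n=\delta_n$, the pair $(x_n,w_n)$ obeys \eqref{pd} for $n\geq n_1$, with the loss $G/\lambda$.

It remains to meet the initialization $w_0=0$. Define $g$ by $\lambda g:=G+\ip{w_{n_1}}{\cdot}$, so that $\prox_{\lambda g}=\prox_G(\cdot-w_{n_1})$. Then $(x_{n+n_1},w_{n+n_1}-w_{n_1})_{n\geq0}$ is the S-FM-HSDM sequence for $g$ and $(T_{n+n_1})_{n\geq0}$. Since $w_{n_1}\perp\cA$, the primal-dual solution set is $\Upsilon=\{(0,-w_{n_1})\}$. The claimed bounds follow from the range of $\gamma$, because $E(n)$ increases and $\log n/n$ decreases for $n\geq3$.

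\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

In both parts, the dimension can be raised by appending coordinates on which $B=\Id$ and the sequence vanishes.

\emph{(i)} Apply Lemma~\ref{lem:reduction} to the example of Theorem~\ref{thm:counter}, with $\alpha=1/2$ and $D=4\lfloor d/6\rfloor$, and discard the first two terms of $(z_n)_{n\geq1}$. Here $\kappa=1$, $\eta_n=0$ and $\dim\cH=6\lfloor d/6\rfloor$.

\emph{(ii)} Replacing $\epsilon_n$ by $\min\{\epsilon_n,1\}$, assume that $\epsilon_n\leq1$. Let $N_0:=a_0:=1$. For $k\geq1$, define recursively
\[
\varepsilon_k:=\epsilon_{N_k}\,,\qquad\theta_k:=2^{-k}\varepsilon_k/10\,,\qquad a_k:=\varepsilon_ka_{k-1}/10\,,\qquad\mu_k:=\varepsilon_k\theta_ka_{k-1}/4\,,
\]
where $N_k\geq2N_{k-1}$ is chosen s.t.\ $(N_k-N_{k-1})\mu_k\geq4$. This is possible because $\sup_nn\epsilon_n^2=\infty$.

On $\C\cong\R^2$, let $B_k$ be the inverse of the maximally and $2^k$-strongly monotone operator $(2^k+\iu/\theta_k)\Id+a_k\partial|\cdot|$. It is defined everywhere, is $2^k$-cocoercive, and vanishes exactly on $\{|z|\leq a_k\}$. Elsewhere, $u:=B_kz$ satisfies
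\begin{equation}\label{Bk}
z=\bigl(2^k+a_k/|u|+\iu/\theta_k\bigr)u\,.
\end{equation}
Thus $|B_kz|\leq\theta_k|z|$, and $B:=\sum_{k\geq1}B_k$ satisfies $|Bz|\leq|z|/10$. It is $1$-cocoercive by the Cauchy--Schwarz inequality and $\sum_k2^{-k}=1$. By \eqref{Bk}, all quotients $B_jz/z$ lie in one closed quadrant, so $|B_jz|\leq|Bz|$ and $\sum_j|B_jz|\leq\sqrt2\,|Bz|$.

Let $|z|\geq a_{k-1}/2$, $j\geq k$ and $u:=B_jz$. Then $2^j|u|+a_j\leq0.3\,\varepsilon_k|z|$. By \eqref{Bk}, $|u|\geq\theta_j|z|/2$ and $\ip uz\leq0.3\,\varepsilon_k|u||z|$. The first bound, with $j=k$, gives
\begin{equation}\label{budget}
\varepsilon_k|Bz|\geq\mu_k\,.
\end{equation}
If also $|z|\leq a_{k-1}$, then $B_jz=0$ for $j<k$, and the second bound gives
\begin{equation}\label{hold}
0\leq|z|-|z-Bz|\leq\ip{Bz}{z}/|z|\leq\varepsilon_k|Bz|/2\,.
\end{equation}

On $\C\times\R$, let $F(z,t):=(z-Bz,t)$, and start from $(1,0)$. Stage $k$ consists of the steps $N_{k-1}\leq n<N_k$, during which $\epsilon_n\geq\varepsilon_k$. By induction, it begins with $a_{k-1}/2\leq|z|\leq1$. While $|z|>a_{k-1}$, add to $z-Bz$ a radially inward error of size $\mu_k$, which \eqref{budget} permits. Each such step lowers $|z|$ by at least $\mu_k$ and by at most $|z|/5$. After at most $2/\mu_k$ steps, therefore, $a_{k-1}/2\leq|z|\leq a_{k-1}$. In each remaining step of the stage, restore the modulus of $z$ by a radial error and increase $t$ by $\mu_k/2$. This is permitted by \eqref{budget} and \eqref{hold}. There are at least $2/\mu_k$ such steps, so $t$ gains at least $1$ per stage, and the sequence is unbounded.

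\end{document}
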